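# Splitting Methods with Square-Root Cost for Non-Hermitian Positive Definite Linear Systems on Planar Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a non-Hermitian positive definite matrix of order $n$ with Hermitian part $H$ and skew-Hermitian part $S$. In the worst case, unpreconditioned Krylov subspace methods for $Ax=b$ need a number of steps of order $T=1+\sqrt{\kappa(H)}+\|S\|_2/\lambda_{\min}(H)$. In this paper we prove that, if the graph of $A$ is planar, relative accuracy $\varepsilon$ can be reached in $O(n\sqrt T\log T\log(T/\varepsilon))$ operations, all factorizations included. We assume exact arithmetic and constant-factor upper estimates of $T$ and $\|S\|_2$. The method rests on a positive definite and semi-definite splitting of an equivalent system of order $2n$. It has no inner iterations and converges for every value of its parameter in $(0,1]$. Fast matrix multiplication lowers the exponent of $T$ below $0.28$. Finally, we show that, for a given matrix multiplication exponent, any further reduction of this exponent would give a solver for dense systems that beats both elimination and Krylov methods at the condition number where their costs agree.

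**Key words:** Linear systems, Splitting method, Non-Hermitian matrix, Positive definite matrix, Planar graph, Convergence analysis.

## 1. Introduction

We consider the large sparse system of linear equations

$$Ax=b,\qquad A\in\mathbb C^{n\times n},\quad x,b\in\mathbb C^n. \tag{1.1}$$

Write $H=\frac12(A+A^*)$ and $S=\frac12(A-A^*)$. A matrix is called positive definite (or semi-definite) if its Hermitian part is so, and we assume that $A$ is positive definite. Let $\lambda_1$ and $\lambda_n$ be the largest and smallest eigenvalues of $H$, let $\sigma\ge\|S\|_2$ be a known bound, and put

$$\kappa=\lambda_1/\lambda_n,\qquad \tau=\sigma/\lambda_n .$$

The Hermitian and skew-Hermitian splitting (HSS) method [3] converges unconditionally. With a suitable shift, its convergence factor is at most $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Its half-steps, however, may be as hard to factorize as $A$. The triangular splitting of [2] makes one half-step cheap. Huang and Ma [12] allow any positive definite and semi-definite splitting (PPS) $A=M+N$, and in their first example both parts are triangular and the computing time is the smallest. This leads to the question of total work: can a splitting have two cheap half-steps, keep its guarantee of convergence, and provably cost less than a Krylov method?

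Two kinds of general bound are known. The explicit splitting method of Chen and Wei [6] takes $O((\sqrt\kappa+\tau)\log(1/\varepsilon))$ steps, with $\tau$ formed from a symmetrized triangular part of $S$. No unpreconditioned Krylov method improves on the order $\sqrt\kappa+\tau$; see Example 4.1, and [11] for lower bounds on general matrix-vector algorithms. On planar graphs, nested dissection takes $O(n^{3/2})$ operations, or $O(n^{\omega/2})$ if matrices of order $m$ are multiplied in $O(m^\omega)$ operations [1,14]. Faster solvers exist for special entries, such as diagonally dominant matrices [17] and trusses [9,13].

We prove that on planar graphs the cost, up to logarithms, is at most

$$n\,(\kappa^{1/4}+\tau^{1/2}),$$

with no assumption on the entries beyond positive definiteness. For instance, when $\kappa=O(n)$ and $\tau=O(\sqrt n)$, as for two-dimensional elliptic systems with bounded convection, both classical bounds are $n^{3/2}$ and ours is $n^{5/4}$. The key step is a PPS splitting of a doubled system. Its skew-Hermitian part $N$ decouples into strips of width $2w$, while the skew-Hermitian part left in $M$ has norm only $O(\sigma/w)$. We apply to it an accelerated iteration, rather than the scheme of [12], and obtain a step count of order $1+(\sqrt\kappa+\tau)/w$ per digit.

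For $S=0$, this count also follows from one-level overlapping Schwarz theory [18]. Applied to the normal equations, that theory gives $1+(\kappa+\tau)/w$. This leads to a total cost of about $n\sqrt{\kappa+\tau}$, which is no gain when $\tau\le\sqrt\kappa$. Several of our tools are borrowed. The slow rotation between two copies of a matrix is Berg's technique from operator theory [5,10]. The averaging step is due to Nesterov [16], and its combination with a triangular treatment of a skew coupling follows [6]. Cutting a planar graph into strips of layers is Baker's idea [4].

We write $\|x\|_X^2=x^*Xx$ for Hermitian positive definite $X$. Inequalities between Hermitian matrices refer to their quadratic forms. The solution of (1.1) is $x_\star$. Operation counts refer to exact arithmetic.

Section 2 constructs the splitting and proves convergence for all block tridiagonal positive definite matrices. Section 3 bounds the cost on planar graphs. Section 4 discusses the sharpness of the results.

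## 2. The Layered Splitting Method

Assume that every index $j$ has a *layer* $\ell(j)\in\{0,1,2,\dots\}$, and that $a_{jl}=0$ whenever $|\ell(j)-\ell(l)|>1$. Breadth-first search provides such layers for any sparse matrix.

Fix an integer $w\ge2$. The $k$-th *cell* consists of the layers $kw,\dots,kw+w-1$. Let $A'$ be obtained from $A$ by deleting all entries that join different cells, and define $H'$ and $S'$ in the same way. Then

$$\lambda_nI\le H'\le\lambda_1I,\qquad \|S'\|_2\le\sigma .$$

For $\ell(j)=kw+r$ with $0\le r\le w-1$, put

$$\theta_j=\frac{k\pi}2+r\varphi,\qquad \varphi=\frac{\pi}{2(w-1)}\le\frac\pi w .$$

Thus the angle grows by $\pi/2$ across each cell and does not change across a cell boundary. With $\Theta=\operatorname{diag}(\theta_j)$, define

$$R=\begin{pmatrix}\cos\Theta&-\sin\Theta\\ \sin\Theta&\cos\Theta\end{pmatrix},\qquad 
\hat A=R\begin{pmatrix}A&0\\0&A'\end{pmatrix}R^T,\qquad \hat b=R\begin{pmatrix}b\\0\end{pmatrix}. \tag{2.1}$$

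Since $R$ is orthogonal, the system $\hat Au=\hat b$ has the solution $u_\star=R\binom{x_\star}{0}$.

Let $\hat H$ and $\hat S$ be the Hermitian and skew-Hermitian parts of $\hat A$. They arise from $H$ and $S$ by the same formula (2.1). Denote their $n\times n$ diagonal blocks by $H_1,H_2$ and $S_1,S_2$, and put

$$Q=2\operatorname{diag}(H_1,H_2).$$

**Theorem 2.1.** *The matrix $\hat A$ has the positive definite and semi-definite splitting*

$$\hat A=M+N,\qquad M=\hat H+\begin{pmatrix}0&-E\\E&0\end{pmatrix},\qquad N=\begin{pmatrix}S_1&0\\0&S_2\end{pmatrix}, \tag{2.2}$$

*with the following properties.*

1. *Each of the four $n\times n$ blocks of $\hat A$ has its nonzero pattern contained in that of $A$. For $p=1,2$, the matrices $H_p$ and $S_p$ are block diagonal with respect to a common partition into sets of at most $2w$ consecutive layers.*
2. *$E$ is Hermitian and $\|E\|_2\le\pi\sigma/w$.*
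3. *$\lambda_nI\le\hat H<Q\le\kappa_w\hat H$, where $\kappa_w=3+2\pi^2\kappa/w^2$.*

**Proof.** Collect the $(j,l)$ entries of the four blocks of $\hat A$ in a $2\times2$ matrix. If $j$ and $l$ lie in the same cell, this matrix is

$$a_{jl}\begin{pmatrix}\cos(\theta_j-\theta_l)&-\sin(\theta_j-\theta_l)\\ \sin(\theta_j-\theta_l)&\cos(\theta_j-\theta_l)\end{pmatrix}. \tag{2.3}$$

If they lie in adjacent layers of the cells $k-1$ and $k$, then $\theta_j=\theta_l=k\pi/2$, and the matrix is

$$a_{jl}\begin{pmatrix}\cos^2(k\pi/2)&0\\0&\sin^2(k\pi/2)\end{pmatrix}. \tag{2.4}$$

In all other cases it vanishes. Hence the first diagonal block decouples at the cell boundaries with odd $k$, and the second at those with even $k$. The same formulas hold for $\hat H$ and $\hat S$, which proves the first assertion.

Let $L_S$ consist of the entries of $S'$ with $\ell(j)=\ell(l)+1$, and define $L_H$ from $H'$ likewise. By (2.3) and (2.4), the splitting (2.2) holds with $E=\sin\varphi\,(L_S+L_S^*)$. For the unitary matrix $\Omega=\operatorname{diag}(\mathrm i^{\ell(j)})$ we have

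$$\Omega S'\Omega^*-\Omega^*S'\Omega=2\mathrm i\,(L_S+L_S^*).$$

So $\|E\|_2\le\sigma\sin\varphi$, which proves the second assertion.

The inequality $\hat H\ge\lambda_nI$ follows from (2.1). In particular $M$ is positive definite, and the skew-Hermitian matrix $N$ is positive semi-definite. With $J=\operatorname{diag}(I,-I)$ we have $Q=\hat H+J\hat HJ>\hat H$. It remains to bound $J\hat HJ$ from above.

Put $C=\cos2\Theta$ and $D=\sin2\Theta$, so that

$$R^TJR=\begin{pmatrix}C&-D\\-D&-C\end{pmatrix}.$$

The matrix $D$ vanishes on the layers next to a cell boundary, and therefore $DHD=DH'D$. For $u=R\binom xy$ we obtain

$$\begin{aligned}\|Ju\|_{\hat H}^2&=\|Cx-Dy\|_H^2+\|Dx+Cy\|_{H'}^2\\
&\le2x^*(CHC+DHD)x+2y^*(CH'C+DH'D)y .\end{aligned} \tag{2.5}$$

As in the IMS localization formula [8], the $(j,l)$ entry of $CHC+DHD$ is $h_{jl}\cos(2\theta_j-2\theta_l)$. Hence

$$CHC+DHD=H-2\sin^2\varphi\,(L_H+L_H^*),$$

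and the same identity holds with $H'$ in place of $H$. Moreover,

$$-2(L_H+L_H^*)=\Omega^2H'\Omega^2-H'\le\lambda_1I .$$

Substituting into (2.5) gives

$$J\hat HJ\le2\hat H+2\lambda_1\sin^2\varphi\,I\le2(1+\kappa\sin^2\varphi)\hat H,$$

and the third assertion follows. $\square$

Thus $N$ and $Q$ decouple into the same strips. The coupling between strips is measured by $\kappa/w^2$ and $\tau/w$ instead of $\kappa$ and $\tau$. We now give an iteration that solves only with combinations of $N$, $Q$ and $I$.

For $0<\alpha\le1$, set

$$s=\frac{\pi\sigma}w,\qquad V=\alpha Q+sI,\qquad F=\begin{pmatrix}0&E\\E&0\end{pmatrix},$$

$$B_p=(1+\alpha)(2\alpha H_p+sI)+S_p,\qquad p=1,2 .$$

Both $B_1$ and $B_2$ are positive definite. Given $u^{(0)},v^{(0)}\in\mathbb C^{2n}$, compute

$$\begin{cases}
r=(V+F)u^{(k)}+\alpha Vv^{(k)}-\hat H\big(\alpha u^{(k)}+(1-\alpha)v^{(k)}\big)+\hat b,\\[2pt]
B_1u_1^{(k+1)}=r_1,\\[2pt]
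B_2u_2^{(k+1)}=r_2-2Eu_1^{(k+1)},\\[2pt]
v^{(k+1)}=\alpha u^{(k+1)}+(1-\alpha)v^{(k)},
\end{cases} \tag{2.6}$$

where the subscripts denote the two halves of a vector. We call (2.6) the *layered splitting method*. Its approximation to $x_\star$ is

$$x^{(k)}=\cos\Theta\,v_1^{(k)}+\sin\Theta\,v_2^{(k)} .$$

**Theorem 2.2.** *Let $A$ be positive definite and layered as above, and let $\sigma\ge\|S\|_2$. For $w\ge2$ and $0<\alpha\le1$, put*

$$\Gamma=3\alpha\kappa_w+\frac{3\pi\tau}w+\frac2\alpha .$$

1. *The iteration (2.6) converges to $u=v=u_\star$ from all starting vectors. The spectral radius of its iteration matrix is at most $(1+1/\Gamma)^{-1/2}$.*
2. *If $u^{(0)}=v^{(0)}=0$, then*
$$\|x^{(k)}-x_\star\|_H^2\le\Gamma\,(1+1/\Gamma)^{-k}\,\|x_\star\|_H^2 . \tag{2.7}$$
3. *If $T\ge\max\{w,\sqrt\kappa+\tau\}$ and $\alpha=w/T$, then $\Gamma\le71\,T/w$.*

**Proof.** Put

$$a=\frac1\alpha-1,\qquad X=V+F-\alpha\hat H,\qquad Y=V+a\hat H,\qquad \nu=\alpha\kappa_w+\frac{\pi\tau}w .$$

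Then $\Gamma=3\nu+2/\alpha$. Since $X=\alpha(Q-\hat H)+(sI+F)$ and $\|F\|_2\le s$, Theorem 2.1 gives

$$0<X\le2V,\qquad V\le\nu\hat H,\qquad Y\ge(\alpha+\alpha^{-1}-1)\hat H\ge\hat H . \tag{2.8}$$

The two half-steps of (2.6) together read

$$\big((1+\alpha)V+F+\hat S\big)u^{(k+1)}=r .$$

Using the last line of (2.6), this is equivalent to

$$X(u^{(k+1)}-u^{(k)})+V(v^{(k+1)}-v^{(k)})+\hat Su^{(k+1)}+\hat Hv^{(k+1)}=\hat b .$$

Let $e,f$ be the errors of $u^{(k)},v^{(k)}$ with respect to $u_\star$. Let $e',f'$ be the errors at step $k+1$, and put $\delta=f'-f$. Then

$$X(e'-e)+V\delta+\hat Se'+\hat Hf'=0,\qquad e'=f'+a\delta . \tag{2.9}$$

Multiply the first equation by $2e'^*$ and take real parts. The term with $\hat S$ drops out, and the second equation turns the rest into

$$2\operatorname{Re}\,e'^*X(e'-e)+2\operatorname{Re}\,f'^*Y(f'-f)+2a\|\delta\|_V^2+2\|f'\|_{\hat H}^2=0 .$$

The first term is at least $\|e'\|_X^2-\|e\|_X^2$, and the second is at least $\|f'\|_Y^2-\|f\|_Y^2$. So $\mathcal E_k=\|e\|_X^2+\|f\|_Y^2$ satisfies

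$$\mathcal E_k-\mathcal E_{k+1}\ge2a\|\delta\|_V^2+2\|f'\|_{\hat H}^2 . \tag{2.10}$$

On the other hand, (2.8) and (2.9) give

$$\begin{aligned}\mathcal E_{k+1}&\le2\|f'+a\delta\|_V^2+\|f'\|_V^2+a\|f'\|_{\hat H}^2\\
&\le4a^2\|\delta\|_V^2+(5\nu+a)\|f'\|_{\hat H}^2 .\end{aligned}$$

Since $\Gamma\ge\max\{2a,(5\nu+a)/2\}$, comparison with (2.10) yields $\mathcal E_{k+1}\le\Gamma(\mathcal E_k-\mathcal E_{k+1})$. Therefore

$$\mathcal E_{k+1}\le(1+1/\Gamma)^{-1}\mathcal E_k,$$

which proves the first assertion.

For zero starting vectors, (2.8) gives $\mathcal E_0\le(3\nu+a)\|u_\star\|_{\hat H}^2\le\Gamma\|x_\star\|_H^2$. The vector $x^{(k)}-x_\star$ is the first half of $R^Tf$, so $\|x^{(k)}-x_\star\|_H^2\le\|f\|_{\hat H}^2\le\mathcal E_k$. This proves (2.7).

Finally, for $\alpha=w/T$ we use $\kappa/T\le\sqrt\kappa$ to get

$$\Gamma\le9+\frac{6\pi^2\sqrt\kappa+3\pi\tau+2T}{w}\le\frac{71\,T}w .\qquad\square$$

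## 3. The Cost of the Method on Planar Graphs

Fix an integer $d\ge1$. We call a matrix *planar* if its indices are divided into nonempty groups of size at most $d$, the groups are the vertices of a given planar graph $G$, and every nonzero entry joins equal or adjacent groups. This permits several unknowns at each mesh point. A planar matrix has $O(n)$ nonzero entries.

We may assume that $G$ is connected. The layer of an index is the distance of its group from a fixed root of $G$.

We also fix $\omega\in(2,3]$ such that matrices of order $m$ can be multiplied in $O(m^\omega)$ operations. Ordinary multiplication gives $\omega=3$, and $\omega=2.38$ is admissible by [7]. Implied constants depend only on $d$ and $\omega$.

**Lemma 3.1.** *Let $W$ be a set of vertices of $G$ that lies in $t$ consecutive layers and carries nonnegative weights. There is a partition $W=W_1\cup W_2\cup Z$ such that no edge joins $W_1$ to $W_2$, each $W_p$ has at most $2/3$ of the total weight, and*

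$$|Z|\le3\min\{\sqrt{|W|},\,t\}.$$

**Proof.** Lipton and Tarjan prove that a weighted planar graph on $m$ vertices has such a partition with $|Z|\le\sqrt{8m}$ [15, Theorem 4]. They also prove that it has one with $|Z|\le2r+1$ if it has a spanning tree of radius $r$ [15, Lemma 2].

The first result applies directly to $W$. For the second, delete all later layers and contract all earlier layers to one vertex. The resulting graph is planar and has a spanning tree of radius at most $t$. Give weight zero to the vertices outside $W$, and intersect the partition with $W$. $\square$

The next lemma is a version of nested dissection [14] for strips. It shows that the width of a strip enters the cost of a solve only through a logarithm.

**Lemma 3.2.** *Let $B$ be a positive definite planar matrix of order $n_0$ whose graph is a subgraph of $G$ lying in $t\ge2$ consecutive layers. Then $B$ can be factorized in $O(n_0t^{\omega-2})$ operations. After that, each system with $B$ is solved in $O(n_0\log t)$ operations.*

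**Proof.** We order the vertices recursively. For a nonempty vertex set $U$, called a *piece*, let $\partial U$ be the set of its neighbours outside $U$ in the graph of $B$. Write

$$m=|U|,\qquad h=|\partial U|,\qquad g(m)=\min\{\sqrt m,t\}.$$

The first piece is the whole vertex set, for which $h=0$. Apply Lemma 3.1 to $W=U\cup\partial U$ with the following weights.

* If $h>10^4g(m)$, put unit weights on $\partial U$ only, and call $U$ a piece of the first kind.
* Otherwise put unit weights on $U$ only, and call $U$ a piece of the second kind.

The children of $U$ are those sets $U\cap W_1$ and $U\cap W_2$ that are nonempty. Order them recursively, and place $U\cap Z$ after them. We have

$$|Z|\le3g(m)+3\sqrt h,\qquad \partial(U\cap W_p)\subset(\partial U\cap W_p)\cup Z .$$

Let $h_1,h_2$ be the boundary sizes of the children, with $h_p=0$ for a missing child, and let $q\in\{2,\omega\}$. For a piece of the first kind, $|Z|\le h/20$. Hence $h_p\le\frac{43}{60}h$ and $h_1+h_2\le\frac{11}{10}h$, so that

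$$h_1^q+h_2^q\le\tfrac45h^q .$$

For a piece of the second kind, $h$, $|Z|$, $h_1$ and $h_2$ are all $O(g(m))$, and each child has at most $2m/3$ vertices. In particular, the recursion terminates. Let $\sum'$ denote summation over the pieces of the second kind. Summing the bounds on $h_1^q+h_2^q$ over all pieces gives $\sum h^q\le\frac45\sum h^q+O(\sum'g(m)^q)$. Therefore

$$\sum(h+|Z|)^q=O\Big(\sum\nolimits'g(m)^q\Big). \tag{3.1}$$

Distribute each term $g(m)^q$ equally among the $m$ vertices of its piece. A vertex receives $\min\{m^{q/2-1},t^q/m\}$ from each piece of the second kind that contains it. The sizes of these pieces decrease by a factor of at most $2/3$ each time. So the vertex receives in total $O(t^{\omega-2})$ for $q=\omega$, and $O(\log t)$ for $q=2$.

Now perform block Gaussian elimination in this order, with the sets $U\cap Z$ as pivot blocks. By induction, the vertices of $\partial U$ come after all those of $U$. Hence, when $U\cap Z$ is eliminated, it is coupled only to itself and to $\partial U$.

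Principal submatrices and Schur complements of a positive definite matrix are positive definite. So no pivot block is singular, and each can be inverted by recursive block elimination at the cost of matrix multiplication. The step for $U$ therefore takes $O((h+|Z|)^\omega)$ operations and stores $O((h+|Z|)^2)$ numbers, each of which is used a bounded number of times in a solve. The result follows from (3.1). $\square$

We can now prove the main theorem.

**Theorem 3.1.** *Let $A$ be a positive definite planar matrix of order $n$. Let a number $\sigma\ge\|S\|_2$ and an integer $T\ge\max\{2,\sqrt\kappa+\tau\}$ be given, and let $0<\varepsilon\le\frac12$. Take*

$$w=\lceil T^{1/(\omega-1)}\rceil,\qquad \alpha=w/T .$$

*Then the layered splitting method, started from zero, finds $x$ with $\|x-x_\star\|_H\le\varepsilon\|x_\star\|_H$ in*

$$O\big(n\,T^{\beta}\log T\,\log(T/\varepsilon)\big),\qquad \beta=\frac{\omega-2}{\omega-1}, \tag{3.2}$$

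*arithmetic operations, factorizations included. In particular, $\beta=\frac12$ for ordinary matrix multiplication, and $\beta<0.28$ for $\omega=2.38$.*

**Proof.** We have $2\le w\le T$. By Theorem 2.1, all matrices in (2.6) have $O(n)$ nonzero entries, and by (2.3) and (2.4) they are formed in $O(n)$ operations.

The diagonal blocks of $B_1$ and $B_2$ satisfy the hypotheses of Lemma 3.2 with $t=2w$. So they are factorized once in $O(nw^{\omega-2})=O(nT^\beta)$ operations, and each step of (2.6) then costs $O(n\log T)$.

By Theorem 2.2, it is enough to take

$$\lceil(\Gamma+1)\ln(\Gamma/\varepsilon^2)\rceil=O\big((T/w)\log(T/\varepsilon)\big)$$

steps. Since $T/w\le T^\beta$, the bound (3.2) follows. $\square$

The case $H=I$ also covers indefinite systems.

**Corollary 3.1.** *Let $B$ be a planar matrix of order $n$ whose singular values lie in $[1,K]$, where $K\ge2$ is given. Then $Bx=b$ can be solved to relative Euclidean accuracy $\varepsilon\le\frac12$ in $O(nK^\beta\log^2K\,\log(1/\varepsilon))$ operations.*

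**Proof.** The matrix

$$S=\begin{pmatrix}0&B\\-B^*&0\end{pmatrix}$$

is skew-Hermitian and planar with groups of size at most $2d$. The system $Su=\binom b0$ has the solution $\binom0{B^{-1}b}$. Starting from zero, iterate

$$u\leftarrow u+(I+S)^{-1}\Big(\tbinom b0-Su\Big).$$

An exact step multiplies the error by $(I+S)^{-1}$, whose norm is at most $2^{-1/2}$. The exact correction is no longer than the error, because $\|(I+S)^{-1}S\|_2\le1$. If we compute the correction to relative accuracy $1/5$ by Theorem 3.1, the error is reduced by the factor $2^{-1/2}+1/5<0.91$. $\square$

**Remark 3.1.** The ordering in Lemma 3.2 depends only on the graph, and its construction is not counted in (3.2). It can be found in $O(n\log^2n)$ time, at the price of a larger constant in Lemma 3.1. Indeed, inserting a vertex in each face of a connected component of $W$ gives a planar graph of radius $O(t)$, so both separator algorithms of [15] run in time $O(|W|)$. The recursion has depth $O(\log^2n)$.

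**Remark 3.2.** If only cheap half-steps are wanted, the original PPS iteration of [12] suffices on planar graphs, without doubling. Partition $A$ by layers and put $M_{ll}=N_{ll}=\frac12A_{ll}$. For even $l$, put $N_{l+1,l}=H_{l+1,l}$ and $N_{l,l+1}=0$. For odd $l$, give these values to the corresponding blocks of $M$. Determine the remaining blocks by $M+N=A$.

Then $M+M^*=N+N^*=H$, and both matrices are block lower triangular with diagonal blocks on at most two layers. By Lemma 3.2, systems with $\alpha I+M$ and $\alpha I+N$ cost $O(n)$ operations for every $\alpha>0$. We claim no accelerated rate for this simpler splitting.

## 4. Examples and Sharpness

We first recall a classical locality argument. It shows that the order $T/w$ in Theorem 2.2 cannot be improved.

**Example 4.1.** Let $\kappa\ge2$ and $\tau\ge1$, and consider

$$A_1=I+\frac{\kappa-1}4\operatorname{tridiag}(-1,2,-1),\qquad A_2=I+\frac\tau2\operatorname{tridiag}(-1,0,1).$$

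Both matrices are planar and satisfy $I\le H\le\kappa I$ and $\|S\|_2\le\tau$. Take $x_\star=(1,r,\dots,r^{n-1})^T$, where

$$r=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\ \text{ for }A_1,\qquad r=e^{-\operatorname{arsinh}(1/\tau)}\ \text{ for }A_2 .$$

Then $b=A_px_\star$ vanishes except in its first and last entries. The best approximation to $x_\star$ supported on the first and last $m$ positions has a relative Euclidean error that tends to $r^m$ as $n\to\infty$. So for one of the two matrices, and for large $n$, accuracy $\varepsilon$ requires $m$ of order at least $(\sqrt\kappa+\tau)\log(1/\varepsilon)$.

A product with $A$, $A^*$, $H$ or $S$ extends the support by one position. Hence unpreconditioned Krylov methods need this many products, as does HSS with unpreconditioned Krylov inner solves. A step of (2.6) extends the support by $O(w)$ positions, so the method needs at least of order $(\sqrt\kappa+\tau)w^{-1}\log(1/\varepsilon)$ steps.

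We do not prove an unconditional lower bound on the total work. The next theorem shows instead what an improvement of $\beta$ would imply. The symbol $\tilde O$ hides powers of logarithms of the order, the norm bounds and $1/\varepsilon$.

**Theorem 4.1.** *Let $\beta'\ge0$. Suppose that planar systems with $d=4$, $H=I$ and $\|S\|_2\le\sigma$, where $\sigma\ge2$, can be solved to relative accuracy $1/5$ in $\tilde O(n\sigma^{\beta'})$ operations. Then every dense system $Bx=b$ of order $m$, with singular values in a given interval $[1/K,1]$, can be solved to relative accuracy $\varepsilon$ in $\tilde O(m^2(mK)^{\beta'})$ operations.*

**Proof.** Let $\Pi$ be the cyclic shift, $(\Pi x)_j=x_{j+1}$, and write $B=\sum_{k=0}^{m-1}D_k\Pi^k$ with diagonal matrices $D_k$. Then $\|D_k\|_2\le1$.

We first bound the partial sums $B_{j,k}=\sum_{l=j}^kD_l\Pi^l$. With $\zeta=e^{2\pi\mathrm i/m}$ and $\Omega=\operatorname{diag}(1,\zeta,\dots,\zeta^{m-1})$, we have

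$$B_{j,k}=\frac1m\sum_{p=0}^{m-1}\Big(\sum_{l=j}^k\zeta^{-pl}\Big)\Omega^{-p}B\,\Omega^p .$$

Consequently

$$\|B_{j,k}\|_2\le1+\frac1m\sum_{p=1}^{m-1}\frac1{\sin(\pi p/m)}\le L:=2+\ln m .$$

Now consider the following system for $y_k,z_k\in\mathbb C^m$, $0\le k<m$, where $z_{-1}=0$:

$$\begin{cases}y_k-\Pi y_{k-1}=f_k,&1\le k<m,\\ z_k-z_{k-1}-D_ky_k=g_k,&0\le k<m,\\ z_{m-1}=b.\end{cases} \tag{4.1}$$

Its matrix $\mathcal B$ has order $2m^2$ and norm at most $6$. Assign to the vertex $(k,j)$ the $j$-th entries of $y_k$ and $z_k$, and the $j$-th equations with right-hand sides $g_k$ and $f_{k+1}$. For $k=m-1$, use $b$ in place of $f_m$. Then $\mathcal B$ is planar with $d=2$, its graph being a cylindrical grid.

Writing $f_0=y_0$, the first two lines of (4.1) give

$$y_k=\sum_{j=0}^k\Pi^{k-j}f_j,\qquad z_k=\sum_{j=0}^kg_j+\sum_{j=0}^kB_{j,k}\Pi^{-j}f_j .$$

Suppose that the right-hand side of (4.1) has norm one. Since $B_{0,m-1}=B$, the last line of (4.1) determines $y_0$, and

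$$\|y_0\|_2\le K(1+\sqrt m+L\sqrt m)\le3KL\sqrt m .$$

It follows that $\|y_k\|_2\le4KL\sqrt m$ and $\|z_k\|_2\le5KL^2\sqrt m$ for all $k$. Hence $\|\mathcal B^{-1}\|_2\le7KL^2m$, and the singular values of $7KL^2m\,\mathcal B$ lie in $[1,42KL^2m]$.

The proof of Corollary 3.1, with the supposed algorithm in place of Theorem 3.1, now solves (4.1) in $\tilde O(m^2(mK)^{\beta'})$ operations. Take all right-hand sides except $b$ to be zero. Then $y_0=B^{-1}b$, and the whole solution has norm at most $2L\sqrt m\,\|y_0\|_2$. So relative accuracy $\varepsilon/(2L\sqrt m)$ in (4.1) gives relative accuracy $\varepsilon$ in $y_0$. $\square$

**Remark 4.1.** For $K=m^{\omega-2}$, elimination costs $O(m^\omega)$, and conjugate gradients on the normal equations cost $\tilde O(m^2K)=\tilde O(m^\omega)$. The bound of Theorem 4.1 is then $\tilde O(m^{2+(\omega-1)\beta'})$. Its exponent equals $\omega$ exactly when $\beta'=\beta$. Thus any exponent smaller than that of Theorem 3.1 would beat both methods on these dense systems by a power of $m$.

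## References

[1] N. Alon and R. Yuster, Matrix sparsification and nested dissection over arbitrary fields, *J. ACM*, 60 (2013), Article 25.

[2] Z.-Z. Bai, G.H. Golub, L.-Z. Lu and J.-F. Yin, Block triangular and skew-Hermitian splitting methods for positive-definite linear systems, *SIAM J. Sci. Comput.*, 26 (2005), 844–863.

[3] Z.-Z. Bai, G.H. Golub and M.K. Ng, Hermitian and skew-Hermitian splitting methods for non-Hermitian positive definite linear systems, *SIAM J. Matrix Anal. Appl.*, 24 (2003), 603–626.

[4] B.S. Baker, Approximation algorithms for NP-complete problems on planar graphs, *J. ACM*, 41 (1994), 153–180.

[5] I.D. Berg, On approximation of normal operators by weighted shifts, *Michigan Math. J.*, 21 (1975), 377–383.

[6] L. Chen and J. Wei, Accelerated gradient and skew-symmetric splitting methods for a class of monotone operator equations, arXiv:2303.09009.

[7] D. Coppersmith and S. Winograd, Matrix multiplication via arithmetic progressions, *J. Symbolic Comput.*, 9 (1990), 251–280.

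[8] H.L. Cycon, R.G. Froese, W. Kirsch and B. Simon, *Schrödinger Operators*, Springer, 1987.

[9] S.I. Daitch and D.A. Spielman, Support-graph preconditioners for 2-dimensional trusses, arXiv:cs/0703119.

[10] K.R. Davidson, Almost commuting Hermitian matrices, *Math. Scand.*, 56 (1985), 222–240.

[11] M. Dereziński, E.N. Epperly and R.A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842.

[12] N. Huang and C.F. Ma, Positive definite and semi-definite splitting methods for non-Hermitian positive definite linear systems, *J. Comput. Math.*, 34 (2016), 300–316.

[13] R. Kyng, R. Peng, R. Schwieterman and P. Zhang, Incomplete nested dissection, *Proc. 50th ACM Symposium on Theory of Computing*, 2018.

[14] R.J. Lipton, D.J. Rose and R.E. Tarjan, Generalized nested dissection, *SIAM J. Numer. Anal.*, 16 (1979), 346–358.

[15] R.J. Lipton and R.E. Tarjan, A separator theorem for planar graphs, *SIAM J. Appl. Math.*, 36 (1979), 177–189.

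[16] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[17] D.A. Spielman and S.-H. Teng, Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems, *SIAM J. Matrix Anal. Appl.*, 35 (2014), 835–885.

[18] A. Toselli and O. Widlund, *Domain Decomposition Methods: Algorithms and Theory*, Springer, 2005.
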